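# Two-Stage Regression Learns Hidden Markov Models without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) turns the filtering of a partially observed system into instrumental variable (IV) regression, with the past as the instrument. End-to-end guarantees for the learned filter have required finite rank and a quantitative completeness condition. We show that neither is needed. Consider a hidden Markov model on an arbitrary Polish state space, with transition density bounded above and below, and with bounded emission densities of Sobolev smoothness $s$ on $[0,1]^d$. From one trajectory of length $n$, a convex two-stage regression learns the filter in polynomial time, with total variation error $n^{-s/(2s+d)+o(1)}$ uniformly in time. The exponent is minimax optimal: it is the exponent for estimating one density from independent data. It does not depend on the state dimension, the mixing rate, or the strength of the instrument. For finite alphabets the error is $n^{-1/2+o(1)}$. Under positivity this holds for every history, and hence for every policy in a controlled system. The proof rests on a Cayley–Hamilton inequality for Hilbert–Schmidt operators.

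## 1 Introduction

Filtering is the task of forecasting the next observation of a system whose state is hidden. When the dynamics are unknown, the filter must be learned from the observations alone. Maximum likelihood is nonconvex, and it requires a model for a state that is never seen.

Two-stage regression avoids both difficulties [2, 3]. In *stage 1*, one estimates the law of a short future and the law of a longer future, each given a short past. In *stage 2*, one regresses the second on the first. The resulting linear operator updates the forecast as observations arrive. This is IV regression, and it inherits the usual IV requirement that the instrument reveal every relevant direction. For hidden Markov models (HMMs) the requirement is a lower bound on a smallest singular value [4, 5, 6]. With a continuous state the singular values typically tend to zero, and such bounds are empty.

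Singh, Sahani, and Gretton [1] showed that kernel IV regression can attain the rate of unconfounded regression, when error is measured after projection onto the instrument. In their Appendix A.2.2, they observe that the PSR bound of [2] is not minimax optimal and restricts the inputs at which one may predict. They suggest that IV analysis could improve it. A better bound for a single regression is not enough, however. A filter applies the learned operator repeatedly, to histories much longer than the instrument on which it was trained.

In the present work, we prove an end-to-end result of the kind they envisaged: **up to a factor $n^{o(1)}$, learning to filter a strongly mixing HMM is as easy as estimating the density of one observation** (Sections 4 and 5). We assume no completeness, observability, finite rank, or source condition. The hidden dynamics need not be smooth or identified.

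The key step is that a link condition, which IV analyses usually assume, holds automatically. A bounded transition density is a Hilbert–Schmidt kernel. We show that such a kernel can hide a signal for $L$ steps only by shrinking it superexponentially in $L$. Windows of length $o(\log n)$ therefore determine the filter to polynomial accuracy, even though its memory at that accuracy has length of order $\log n$. The same inequality, read backwards in time, shows that the projected error of stage 2 controls the whole recursion.

Section 6 gives lower bounds. Section 7 treats individual histories and counterfactual policies.

## 2 Related work

The spectral algorithm of [4] learns finite HMMs with error governed by inverse singular values. Extensions to continuous observations [5, 6, 7] retain finite rank and conditioning assumptions. Discarding small singular values can cause large errors [8]. Kernel PSRs [3] allow infinite rank, but the bound in [2] concerns one application of the stage 2 operator. Recent analyses of kernel IV [9, 10] give sharper rates for a single regression under source and link conditions.

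Likelihood and compression methods can predict without singular value conditions [11, 12]. Their rates concern finitely many hidden states, and the polynomial time algorithm of [12] requires bounded numbers of states and symbols. Another approach fits a Markov model to a long window [13]. For a mixing HMM, the window must have length of order $\log n$, and the resulting exponent deteriorates with the mixing time. General HMMs contain noisy parity [14]. Conditional sampling queries circumvent this obstacle [15], whereas we observe one passive trajectory. To our knowledge, the optimal exponent for the class studied here was unknown, even without a limit on computation.

Our proof borrows several ideas. Finite windows determine the law of a finite HMM [16]. Tensor powers of the observable operators compute $L^p$ norms of automata [17]. The product formula in Proposition 1 comes from the analysis of Krylov methods for compact operators [18]. Annihilating polynomials have been used to learn linear systems [19]. Stage 1 is hyperbolic cross approximation [20]. The new steps are the dimension-free link inequality of Theorem 2 and the block weighting that makes it sharp enough to preserve the exponent.

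## 3 Problem setting and definitions

**Hidden Markov model:** Let $(S_t)$ be a stationary Markov chain on a Polish space, with marginal law $\pi$. Given the states, the observations $O_t\in\mathcal O$ are independent, with densities $g(\cdot|S_t)$ relative to a known probability measure $\nu$. We also write $\nu$ for its powers, and $\|\cdot\|_1,\|\cdot\|_2$ for the corresponding norms. The state space, $\pi$, the dynamics, and $g$ are unknown. Fix $\Lambda\ge2$.

**Hypothesis 1.** *The transition kernel has a density $q$ relative to $\pi$, and $\Lambda^{-1}\le q\le\Lambda$.*

This is the standard strong mixing condition of HMM theory [21]. Two-sided bounds relative to any other probability measure imply it, with a different $\Lambda$.

**Hypothesis 2.** *We have $g\le\Lambda$. For a known orthonormal basis $(e_i)_{i\ge1}$ of $L^2(\nu)$, one of the following holds.*

1. *For some $b>0$ and every state $z$, $\ \sum_i i^b\langle g(\cdot|z),e_i\rangle^2\le\Lambda^2$. Set $r=\frac{b}{2(b+1)}$.*
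2. *$|\mathcal O|\le\Lambda$ and $\nu$ is uniform. Set $r=\frac12$.*

Case 1 includes a ball in a reproducing kernel Hilbert space with eigenvalues $i^{-b}$. With the trigonometric basis and $b=2s/d$, it is a periodic Sobolev ball, and $r=s/(2s+d)$.

**Risk:** Let $P_j$ be the density of $O_{1:j}$, and let $p(\cdot|o_{1:t})$ be the true forecast density of $O_{t+1}$. A learner observes $O_{1:n}$ and returns a forecast rule $\hat p$. For an independent trajectory $\tilde O$, define
$$
\mathcal R(\hat p)=\sup_{t\ge0}\ \mathbb E\,\big\|\hat p(\cdot|\tilde O_{1:t})-p(\cdot|\tilde O_{1:t})\big\|_1 .
$$
Since $q\le\Lambda$, taking $\tilde O$ to be the continuation of the training trajectory costs at most a factor $\Lambda$.

**Instrumental variable:** Fix a window length $L$. The instrument is the previous $L$ observations, the input is the next $L$, and the output is the next $2L$. A PSR operator $W$ maps the conditional density of the input to that of the output. Multiplying by the density of the instrument gives the operator equation
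$$
P_{3L}=(\mathrm{Id}\otimes W)P_{2L}, \tag{1}
$$
where $W$ acts on the last $L$ coordinates. We assume neither existence nor uniqueness of a solution.

## 4 Learning problem and algorithm

The algorithm uses three time scales. A *block* has $B\ge2$ observations. A *window* has $J$ blocks, so $L=BJ$. The *memory* has $m$ windows, or $T=mL$ observations.

### 4.1 Stage 1

For $\alpha\in\{1,2,\dots\}^{\ell}$, let $e_\alpha=e_{\alpha_1}\otimes\dots\otimes e_{\alpha_\ell}$. In case 1 of Hypothesis 2, retain the indices with $\prod_i\alpha_i\le n^{1/(b+1)}$. In case 2, retain all indices. With $\ell=3L$, set
$$
\hat P_{\ell}=\sum_{\alpha\text{ retained}}\hat\theta_\alpha e_\alpha,\qquad 
\hat\theta_\alpha=\frac1{n-\ell+1}\sum_{i=1}^{n-\ell+1}e_\alpha(O_{i:i+\ell-1}).
$$
For $j<3L$, obtain $\hat P_j$ by integrating out the trailing coordinates.

### 4.2 Stage 2

In unweighted $L^2$, errors can grow by a constant factor per observation. We choose a norm in which they grow by a constant factor per block. Define a probability density on blocks by
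$$
R(o_{1:B})\ \propto\ 1+|\hat P_{B-1}(o_{1:B-1})|. \tag{2}
$$
Extend $R$ to strings of blocks by multiplication, and put $\|f\|_R^2=\int f^2/R\,d\nu$. Stage 2 is the convex problem
$$
\min_{\|W\|_{\mathrm{op}}\le A}\ \big\|(\mathrm{Id}\otimes W)\hat P_{2L}-\hat P_{3L}\big\|_R,\qquad A=(144\Lambda^6)^J. \tag{3}
$$
The operator norm is taken with respect to $\|\cdot\|_R$ on both sides. The objective is the empirical projected error of (1). The constraint takes the place of the ridge penalty in [1, 2].

### 4.3 Algorithm

**Algorithm 1.** *Let $B=\max\{2,\lceil(\log\log n)^{1/4}\rceil\}$. Let $J$ be the least integer with $J\log J\ge4B\log n$, and let $m=\lceil(1+\Lambda^2\log n)/L\rceil$.*

1. *Compute $\hat P_{3L}$, and a feasible $\hat W$ within $1/n$ of the minimum in (3).*
2. *Define $\hat F_1=\hat P_L$ and $\hat F_{k+1}=(\mathrm{Id}\otimes\hat W)\hat F_k$.*
3. *Given a history, let $u$ be its last $T-1$ observations. Return the density proportional to the positive part of $\hat F_m(u,\cdot)$, or $1$ if that part vanishes. For a shorter history, first integrate out the surplus trailing coordinates of $\hat F_m$.*

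The function $\hat F_m$ is never stored. With $\hat W_wf=(\hat Wf)(w,\cdot)$, it is evaluated by the usual PSR recursion
$$
\hat F_m(w_1,\dots,w_m)=[\hat W_{w_{m-1}}\cdots\hat W_{w_1}\hat P_L](w_m).
$$
Training and forecasting take polynomially many operations; see Appendix A.1.

## 5 Consistency

### 5.1 Stage 1

The density of a window is a mixture of products of smooth functions. Its dimension therefore affects the constant in the rate, while the exponent is nearly unchanged.

**Theorem 1.** *Assume Hypotheses 1–2. For $\ell\le n/2$ and $\tau>0$,*
$$
\mathbb E\|\hat P_\ell-P_\ell\|_2^2\le5(\ell+\Lambda)\big(\Lambda^2(1+1/\tau)\big)^{\ell}\,n^{\tau-2r}.
$$

The prefactor is harmless when $\ell=o(\log n)$. At $\ell=T$ it would spoil the exponent, so stage 2 must bridge the gap.

### 5.2 Stage 2

**Integral operators:** Let $M_o$ be the operator on $L^2(\pi)$ with kernel $q(z,z')g(o|z')$. For $w=o_{1:j}$, let $M_w=M_{o_1}\cdots M_{o_j}$, so that $P_j(w)=\langle1,M_w1\rangle$. For $x\in L^2(\pi)$ and strings $w$ of $t$ blocks, define
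$$
(U_tx)(w)=\langle x,M_w1\rangle,\qquad (V_tx)(w)=\langle1,M_wx\rangle .
$$
If $x$ is a difference of two beliefs about the state, $U_tx$ is the difference of their forecasts for the next $t$ blocks. The map $V_t$ is the counterpart for the past. For an integer $\rho\ge1$, write $\|f\|_{R,2\rho}^{2\rho}=\int(f/R)^{2\rho}R\,d\nu$. The case $\rho=1$ is $\|\cdot\|_R$.

**Theorem 2 (automatic link condition).** *Let $R$ be any positive probability density on blocks. Suppose that $K\ge1$ and $\int\|M_w/R(w)\|_{\mathrm{HS}}^{2\rho}R(w)\,d\nu(w)\le K$, where $w$ ranges over blocks. Then for all $J\ge1$, $t\ge0$, and $x\in L^2(\pi)$,*
$$
\|U_tx\|_{R,2\rho}^{2\rho}\le(8K)^t\Big(\|U_Jx\|_{R,2\rho}^{2\rho}+J^{-J/2}\|x\|^{2\rho}\Big).
$$
*The same inequality holds with $V$ in place of $U$.*

Quantitative completeness would say that a small forecast difference forces $x$ to be small. Theorem 2 says only that it forces later forecast differences to be small. For $\rho=1$ and the weight (2), $K$ will not depend on $B$.

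**Estimation and convergence:** The next result is deterministic. It applies to any stage 1 estimator and uses no smoothness.

**Theorem 3.** *Assume $q\le\Lambda$ and $g\le\Lambda$. Let $J^{-J/4}\le\delta\le1$. Suppose that $\|\hat P_{3L}-P_{3L}\|_2\le\delta$, and that $\hat W$ is feasible and within $\delta$ of the minimum in (3). Then for all $k\ge1$,*
$$
\|\hat F_k-P_{kL}\|_1\le7k\,(144\Lambda^6)^{kL/B}\,\delta .
$$

Over $O(\log n)$ observations, the amplification is $n^{O(1/B)}$. This gives the main theorem.

**Theorem 4.** *Assume Hypotheses 1–2. There are constants $C,n_0$, depending only on $(\Lambda,r)$, such that for $n\ge n_0$ Algorithm 1 satisfies*
$$
\mathcal R(\hat p)\le n^{-r+C(\log\log n)^{-1/4}} .
$$

## 6 Optimality

Let $\mathcal R_n^*$ be the minimax risk over a given class. The infimum is over all learners, efficient or not.

**Theorem 5.** *For some $c>0$ and all large $n$, the following hold.*

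1. *Under Hypotheses 1–2 with the trigonometric basis and $b=2s/d$, $\ \mathcal R_n^*\ge c\,n^{-s/(2s+d)}$.*
2. *Under Hypotheses 1–2 with binary observations, $\ \mathcal R_n^*\ge n^{-1/2}e^{c\sqrt{\log n}}$.*
3. *With binary observations and Hypothesis 1 weakened to $q\ge\Lambda^{-1}$, $\ \mathcal R_n^*\ge c\,n^{-\log_2(\Lambda/(\Lambda-1))}$.*

Part 1 is the classical bound for independent data, and it shows that Theorem 4 has the exact exponent. By part 2, the factor $n^{o(1)}$ cannot in general be reduced to a power of $\log n$. By part 3, mixing alone is insufficient. Without the upper bound on $q$, the exponent tends to zero as $\Lambda$ grows.

## 7 Individual histories and counterfactuals

Theorem 4 averages over histories. For finite alphabets, we can also answer the concern in [1] about prediction at a specified input. We allow the observation to depend on the whole transition, so that it may include an action.

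**Hypothesis 3.** *$|\mathcal O|\le\Lambda$ and $\nu$ is uniform. The process is stationary, with $S_t\sim\pi$. Given the past, $(O_t,S_t)$ has density $\gamma(S_{t-1},o,z')$ relative to $\nu\otimes\pi$, where $\Lambda^{-1}\le\gamma\le\Lambda$.*

Modify Algorithm 1 as follows. Take $R=\hat P_B$, and return the uniform forecast if $R$ has a zero. In (3), use the norm $\|f\|_{R,\infty}=\max|f/R|$ and the radius $A=(8\Lambda^5)^{2J}$. Stage 2 is then a linear program of size $n^{o(1)}$, which we solve exactly.

**Theorem 6.** *Assume Hypothesis 3. The modified algorithm trains in time $n^{1+o(1)}$. For $n\ge n_0(\Lambda)$,*
$$
\mathbb E\ \sup_{t\ge0}\ \max_{o_{1:t}}\ \big\|\hat p(\cdot|o_{1:t})-p(\cdot|o_{1:t})\big\|_1\le n^{-1/2+C(\Lambda)(\log\log n)^{-1/4}} .
$$

Suppose that each observation consists of an action and a response, and that the training actions are uniformly randomized. Then the law of the response given the history and the action is the interventional law. Summing one-step errors, we learn the law of an $h$-step trajectory to accuracy $h\,n^{-1/2+o(1)}$, simultaneously for all history-dependent policies. For comparison, under mixing and overlap alone, the minimax rate for off-policy evaluation with a hidden state is polynomially slower than $n^{-1/2}$ [22].

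## 8 Conclusion

Under strong mixing, the past is always a good enough instrument for prediction. Two-stage regression then attains the minimax exponent without identifying the hidden state.

The result is asymptotic. The $o(1)$ term decays very slowly, and we do not claim that the tuning is practical. The exact subpolynomial factor remains open. Hypothesis 1 also excludes Gaussian dynamics on an unbounded state space, which is a natural next case.

## A Appendix

### A.1 Algorithm

Let $\Sigma_j$ be the span of the retained basis functions in $j\le3L$ coordinates. By the count in A.2, its dimension is at most $n^{1+o(1)}$. We have $\hat P_{2L}\in\Sigma_L\otimes\Sigma_L$ and $\hat P_{3L}\in\Sigma_L\otimes\Sigma_{2L}$. Composing $W$ with the $\|\cdot\|_R$-orthogonal projections onto $\Sigma_L$ and $\Sigma_{2L}$ increases neither its norm nor the objective. Hence (3) is a matrix least squares problem over a spectral norm ball.

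The analysis uses only the event $\|\hat P_{3L}-P_{3L}\|_2\le1$. On this event, the radius and the data are polynomially bounded. Projected gradient descent therefore reaches accuracy $1/n$ in polynomially many steps, each of which clips singular values. Every $\hat W_w$ maps $\Sigma_L$ to itself, so a forecast requires $m$ matrix products.

In this count, an integral of an explicit function over at most $B$ coordinates is one operation. Such integrals give the Gram matrices and the normalizations. For finite $\mathcal O$, they are sums with $n^{o(1)}$ terms. For the trigonometric basis, the integrands are polynomially bounded, so Monte Carlo evaluates them to any inverse polynomial accuracy in polynomial time.

### A.2 Stage 1: Theorem

*Proof of Theorem 1.* The transition operator is $\Lambda^{-1}\Pi+(1-\Lambda^{-1})Q'$, where $\Pi$ averages over $\pi$ and $Q'$ is a Markov operator preserving $\pi$. It therefore contracts mean-zero functions in $L^2(\pi)$ by the factor $1-\Lambda^{-1}$. Hence the correlation of $e_\alpha(O_{1:\ell})$ and $e_\alpha(O_{j+1:j+\ell})$ has modulus at most $(1-\Lambda^{-1})^{j-\ell}$ for $j\ge\ell$. Since $P_\ell\le\Lambda^\ell$, summing over lags gives
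$$
\operatorname{Var}\hat\theta_\alpha\le4(\ell+\Lambda)\Lambda^\ell/n .
$$

In case 2, there are at most $\Lambda^\ell$ indices and there is no bias. This part of the argument also applies under Hypothesis 3.

In case 1, put $N=n^{1/(b+1)}$. The number of retained indices is at most
$$
\sum_\alpha\Big(N\Big/\prod_i\alpha_i\Big)^{1+\tau}\le N^{1+\tau}(1+1/\tau)^\ell .
$$
Since $P_\ell=\mathbb E\bigotimes_{i\le\ell}g(\cdot|S_i)$, Jensen's inequality gives $\sum_\alpha(\prod_i\alpha_i)^b\langle P_\ell,e_\alpha\rangle^2\le\Lambda^{2\ell}$. The squared bias is thus at most $\Lambda^{2\ell}N^{-b}$. Finally, $N^{-b}=N/n=n^{-2r}$. ∎

### A.3 Stage 2: Lemmas

**Proposition 1 (Cayley–Hamilton inequality).** *Let $\Phi$ be an operator on a real Hilbert space with $\|\Phi\|_{\mathrm{HS}}\le K$, where $K\ge1$. For $\|v\|=1$, any $y$, and $t\ge J\ge1$,*
$$
|\langle y,\Phi^tv\rangle|\le(8K)^t\Big(\max_{0\le j<J}|\langle y,\Phi^jv\rangle|+J^{-J/2}\|y\|\Big).
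$$

*Proof.* Dividing $\Phi$ by $K$, we may assume $K=1$. We first construct a monic polynomial $\chi$ of degree $J$, with roots in the closed unit disc, such that
$$
\|\chi(\Phi)v\|\le J^{-J/2}. \tag{4}
$$

If $v,\Phi v,\dots,\Phi^Jv$ are linearly dependent, they span an invariant subspace of dimension $j\le J$. Take $z^{J-j}$ times the characteristic polynomial of $\Phi$ on that subspace. Then $\chi(\Phi)v=0$.

Otherwise, orthonormalize these vectors in order to get $u_1,\dots,u_{J+1}$. Put $h_i=\langle u_{i+1},\Phi u_i\rangle$. Let $\Phi_J$ be the compression of $\Phi$ to the span of $u_1,\dots,u_J$. Then $\Phi^jv=\Phi_J^jv$ for $j<J$, and
$$
\Phi^Jv=\Phi_J^Jv+h_1\cdots h_J\,u_{J+1}.
$$
Let $\chi$ be the characteristic polynomial of $\Phi_J$. Its roots lie in the unit disc because $\|\Phi_J\|_{\mathrm{op}}\le1$. By Cayley–Hamilton, $\chi(\Phi)v=h_1\cdots h_Ju_{J+1}$. Since $\sum_ih_i^2\le\|\Phi\|_{\mathrm{HS}}^2\le1$, the arithmetic-geometric mean inequality gives (4).

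Now let $c_j=\langle y,\Phi^jv\rangle$, and let $z_1,\dots,z_J$ be the roots of $\chi$. Define $d_j$ by the formal series
$$
\sum_jd_jz^j=\prod_{i=1}^J(1-z_iz)\sum_jc_jz^j .
$$
For $j<J$, we have $|d_j|\le2^J\max_{i<J}|c_i|$. For $j\ge J$, we have $d_j=\langle y,\Phi^{j-J}\chi(\Phi)v\rangle$, so $|d_j|\le J^{-J/2}\|y\|$. The coefficients of $\prod_i(1-z_iz)^{-1}$ are dominated in modulus by those of $(1-z)^{-J}$. Therefore
$$
|c_t|\le\binom{t+J}{J}\max_j|d_j|\le2^{t+J}\max_j|d_j| .
$$
The claim follows from $J\le t$. ∎

**Proposition 2 (normalization).** *Let $p$ be a density, $a\ge0$, and $f\in L^1(\nu)$. Let $\hat p=f_+/\|f_+\|_1$, or $1$ if $f_+=0$. Then $a\|\hat p-p\|_1\le2\|f-ap\|_1$.*

*Proof.* We have $\|a\hat p-f_+\|_1=|a-\|f_+\|_1|\le\|f_+-ap\|_1\le\|f-ap\|_1$. Apply the triangle inequality. ∎

**Proposition 3 (forgetting; see [21]).** *Under Hypothesis 1 or 3, for $t\ge T-1$ and every history of positive density,*
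$$
\|p(\cdot|o_{1:t})-p(\cdot|o_{t-T+2:t})\|_1\le2(1-\Lambda^{-2})^{T-1}.
$$

*Proof.* Under either conditioning, $S_{t-T+1},\dots,S_t$ is a Markov chain with the same $T-1$ transition kernels. Each kernel is proportional in $z'$ to $\zeta(z,z')\beta(z')\pi(dz')$. Here $\zeta$ is $q$ or $\gamma(\cdot,o_i,\cdot)$, and $\beta$ is the likelihood of the remaining observations. Since $\Lambda^{-1}\le\zeta\le\Lambda$, the kernel dominates $\Lambda^{-2}$ times a probability measure that does not depend on $z$. Each step thus contracts total variation by $1-\Lambda^{-2}$. ∎

### A.4 Stage 2: Theorems

*Proof of Theorem 2.* On $L^2(\pi)^{\otimes2\rho}$, define
$$
\Phi=\int\big(M_w/R(w)\big)^{\otimes2\rho}R(w)\,d\nu(w).
$$
The Hilbert–Schmidt norm is multiplicative under tensor products, so $\|\Phi\|_{\mathrm{HS}}\le K$. Expanding the power gives
$$
\langle x^{\otimes2\rho},\Phi^t1^{\otimes2\rho}\rangle=\|U_tx\|_{R,2\rho}^{2\rho}.
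$$
Since $\int M_w1\,d\nu(w)=1$, integrating out the last block of $U_tx$ gives $U_{t-1}x$. By Jensen's inequality, the displayed sequence is nondecreasing in $t$. This proves the claim for $t\le J$. It also bounds the maximum in Proposition 1 by the value at $J$, which proves the claim for $t\ge J$.

For $V$, use $\Phi^*$ and integrate out the first block. The required identity $\int M_w^*1\,d\nu(w)=1$ is stationarity. ∎

*Proof of Theorem 3.* Put $K=18\Lambda^6$, so that $A=(8K)^J$. Put $\eta=J^{-J/4}\le\delta$ and $\varepsilon=A\delta$.

*Step 1: the weight.* Marginalization contracts $L^2(\nu)$, so $\|\hat P_j-P_j\|_2\le\delta\le1$ for $j\le3L$. Thus $\|\hat P_{B-1}\|_1\le2$. The normalizer in (2) is at most $3$, and $R\ge1/3$ on each block. Consequently
$$
\int\frac{P_{B-1}^2}{R}\,d\nu\le3\int\frac{2\hat P_{B-1}^2+2(P_{B-1}-\hat P_{B-1})^2}{1+|\hat P_{B-1}|}\,d\nu\le18 .
$$
For a block $w=o_{1:B}$, bound the first transition, the last transition, and the last emission by $\Lambda$. This shows that the kernel of $M_w$ is at most $\Lambda^3P_{B-1}(o_{1:B-1})$. Hence $\int\|M_w\|_{\mathrm{HS}}^2/R\,d\nu\le K$, and Theorem 2 applies with $\rho=1$.

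Submultiplicativity also gives $\|U_t\|_{\mathrm{HS}},\|V_t\|_{\mathrm{HS}}\le K^{t/2}$. On strings of $t$ blocks, $\|f\|_1\le\|f\|_R\le3^{t/2}\|f\|_2$. Therefore $\|\hat P_j-P_j\|_R\le\varepsilon$ for $j=L,2L,3L$.

*Step 2: the residual.* For a bounded operator $X$ from $L^2(\pi)$ to functions of $2L$ observations, define
$$
D_t(X)^2=\int\frac{\|XM_u^*1\|_R^2}{R(u)}\,d\nu(u)=\|V_tX^*\|_{\mathrm{HS}}^2,
$$
where $u$ ranges over strings of $t$ blocks. Since $P_{(t+j)B}(u,\cdot)=U_jM_u^*1$, every bounded $W$ satisfies
$$
\big\|(\mathrm{Id}\otimes W)P_{kL}-P_{(k+1)L}\big\|_R=D_{(k-1)J}(WU_J-U_{2J}). \tag{5}
$$

*Step 3: an approximate solution exists.* By Theorem 2 for $U$,
$$
\|U_{2J}x\|_R^2\le A^2\big(\|U_Jx\|_R^2+\eta^2\|x\|^2\big).
$$
The map $(U_Jx,\eta x)\mapsto U_{2J}x$ therefore has norm at most $A$. Extend it to the closure of its domain, and by zero on the orthogonal complement. This yields
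$$
U_{2J}=WU_J+\Delta,\qquad\|W\|_{\mathrm{op}}\le A,\qquad\|\Delta\|_{\mathrm{op}}\le A\eta .
$$
We have $D_J(\Delta)\le A\eta K^{J/2}\le A\varepsilon$. By (5) with $k=2$ and Step 1, the objective in (3) at $W$ is at most $3A\varepsilon$. At $\hat W$ it is therefore at most $4A\varepsilon$. Put $X=\hat WU_J-U_{2J}$. Returning to the population densities gives
$$
D_J(X)\le6A\varepsilon .
$$

*Step 4: the residual is small on long histories.* We have $\|X\|_{\mathrm{HS}}\le AK^{J/2}+K^J\le2A^2$, so $\eta\|X\|_{\mathrm{HS}}\le2A\varepsilon$. Apply Theorem 2 for $V$ to the images under $X^*$ of an orthonormal basis, and sum. We obtain
$$
D_t(X)^2\le(8K)^t\big(D_J(X)^2+\eta^2\|X\|_{\mathrm{HS}}^2\big)\le(8K)^t(7A\varepsilon)^2 .
$$
In particular, $D_{(k-1)J}(X)\le7A^k\varepsilon$.

*Step 5: the recursion.* Let $E_k=\|\hat F_k-P_{kL}\|_R$. Then $E_1\le\varepsilon$, and (5) gives $E_{k+1}\le AE_k+7A^k\varepsilon$. By induction, $E_k\le7kA^{k-1}\varepsilon=7kA^k\delta$. Finally use $\|\cdot\|_1\le\|\cdot\|_R$. ∎

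*Proof of Theorem 4.* The tuning gives
$$
J^{-J/(4B)}\le1/n,\qquad L=O(B^{-2}\log n),\qquad1+\Lambda^2\log n\le T=O(\log n).
$$
Put $\delta=\max\{1/n,\|\hat P_{3L}-P_{3L}\|_2\}$. Theorem 1 with $\tau=1/B$ gives $\mathbb E\delta\le n^{-r+O(1/B)}$.

Condition on the training data. Apply Proposition 2 to each truncated history and integrate. Together with Theorem 3 and Proposition 3, this bounds the expected loss at every $t$ by
$$
14m\,(144\Lambda^6)^{T/B}\,\delta+2/n .
$$
Short histories are covered because marginalization contracts $L^1$. The bound also holds when $\delta>1$, since the loss is at most $2$. The coefficient of $\delta$ is $n^{O(1/B)}$. Take expectations. ∎

*Proof of Theorem 6.* Now $M_o$ has kernel $\gamma(z,o,z')$. The proof of Theorem 2 is unchanged. Write $|\cdot|$ for $\|\cdot\|_{R,\infty}$, and put
$$
\eta=J^{-J/(4B)},\qquad\varepsilon=\max\big\{1/n,\ (2\Lambda^2)^{3L}\|\hat P_{3L}-P_{3L}\|_2\big\}.
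$$
Then $\eta\le\varepsilon$, and $\mathbb E\varepsilon\le n^{-1/2+O(1/B)}$ by A.2. Assume for now that $\varepsilon\le1/2$.

On at most $3L$ coordinates, $\max|f|\le\Lambda^{3L/2}\|f\|_2$. Also $P_B\ge\Lambda^{-B}$. It follows that $P_B/2\le R\le3P_B/2$, and that $|\hat P_j-P_j|\le\varepsilon$ for $j=L,2L,3L$.

Averaging either endpoint of the kernel of $M_w$ over $\pi$ changes it by a factor at most $\Lambda^2$. Thus $\|M_w/R(w)\|_{\mathrm{HS}}\le\kappa:=2\Lambda^4$ for every block. Each block has $R$-probability at least $\Lambda^{-2B}/2$. On $t$ blocks we therefore have $\|f\|_{R,2B}\le|f|\le(2\Lambda)^t\|f\|_{R,2B}$. Theorem 2 with $\rho=B$ and $K=\kappa^{2B}$ now gives
$$
|U_tx|\le(8\Lambda^5)^t\big(|U_Jx|+\eta\|x\|\big), \tag{6}
$$
and likewise for $V$.

Fix a string $v$ of length $2L$. By (6), the functional $(U_Jx,\eta x)\mapsto(U_{2J}x)(v)/R(v)$ has norm at most $A$ for the sum of the two norms. Extend it by Hahn–Banach. Doing so for each $v$ gives $U_{2J}=WU_J+\Delta$, where $W$ is feasible and $|\Delta x|\le A\eta\|x\|$.

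For windows $u$, we have $\|M_u^*1\|\le\kappa^JR(u)\le AR(u)$. The objective at $W$ is therefore at most $3A^2\varepsilon$. It follows that
$$
|(\mathrm{Id}\otimes\hat W)P_{2L}-P_{3L}|\le5A^2\varepsilon .
$$

Put $X=\hat WU_J-U_{2J}$, and let $x_v$ represent the functional $x\mapsto(Xx)(v)/R(v)$. Then $\|x_v\|\le A\kappa^J+\kappa^{2J}\le2A^2$. By (6) for $V$,
$$
|(\mathrm{Id}\otimes\hat W)P_{kL}-P_{(k+1)L}|=\max_v|V_{(k-1)J}x_v|\le A^{k-1}(5A^2\varepsilon+2A^2\eta)\le7A^{k+1}\varepsilon .
$$
Induction as in Step 5 gives $|\hat F_m-P_T|\le7mA^m\varepsilon$.

Given any past, a block has conditional density at least $\Lambda^{-2}P_B\ge R/(2\Lambda^2)$. Hence $\hat F_m$ approximates $P_T$ pointwise with relative error at most
$$
\varepsilon'=7mA^m(2\Lambda^2)^{T/B}\varepsilon=n^{O(1/B)}\varepsilon .
$$
The same holds for all marginals. By Propositions 2 and 3, the loss at every history is at most $2\varepsilon'+2/n$. This bound is trivial when $\varepsilon>1/2$. Take expectations.

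Training consists of counting windows and solving a linear program of size $\Lambda^{O(L)}=n^{o(1)}$. ∎

### A.5 Lower bounds

We use the following form of Assouad's lemma [23].

**Proposition 4.** *Fix $t$, and let models be indexed by $\theta\in\{\pm1\}^D$. Suppose that $P_t=1$ and $P_{t+1}=1+\sum_i\theta_i\varphi_i$, where the $\varphi_i$ have disjoint supports and $\|\varphi_i\|_1=a/D$. Suppose that changing one sign changes the law of $O_{1:n}$ by Kullback–Leibler divergence at most $1/2$. Then $\mathcal R_n^*\ge a/4$.*

*Proof.* The loss at time $t$ is the $L^1$ error for $P_{t+1}$. Decode each $\theta_i$ by the nearer alternative on the support of $\varphi_i$. A wrong sign costs at least $a/D$. Under a uniform prior, Pinsker's inequality shows that each sign is wrong with probability at least $1/4$. ∎

*Proof of Theorem 5.* *Part 1.* Use one hidden state and $t=0$. Partition the cube into $k^d$ cells with corners $o_i$, where $k=\lceil n^{1/(2s+d)}\rceil$. Let
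$$
g=1+c_0k^{-s}\sum_i\theta_i\varphi(k(\cdot-o_i)),
$$
where $\varphi$ is a nonzero smooth function with mean zero and support in the open unit cube. For small $c_0$, Hypothesis 2 holds, and the divergence is $O(c_0^2nk^{-2s-d})\le1/2$. Apply Proposition 4 with $a\asymp k^{-s}$.

*Part 2.* Let $\ell=\lfloor\frac12\sqrt{\log_2n}\rfloor$, $a=c_0(2^\ell/n)^{1/2}$, and $\sigma=a^{1/(\ell+1)}$. For large $n$, $\sigma\le2^{-\ell-2}$.

A state is a pair $(y,x)$. The sign $y$ is the observation. The vector $x$ has one sign $x_u$ for each binary word $u$ of length $1,\dots,\ell$. Let $\pi$ be uniform. For signs $\theta_u$ indexed by words of length $\ell$, define
$$
q\big((y,x),(y',x')\big)=1+\sigma\Big(y\,x'_{y'}+\sum_{1\le|u|<\ell}x_u\,x'_{uy'}+\sum_{|u|=\ell}x_u\,\theta_u\,y'\Big),
$$
where $uy'$ denotes concatenation. Each term in parentheses has mean zero in either state, and there are fewer than $2^{\ell+1}$ terms. So $\pi$ is stationary and $1/2\le q\le3/2$.

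Expand a product of transition densities and average over the vectors $x$. Every $x_u$ that occurs must be matched in the adjacent transition. The surviving terms therefore consist of disjoint runs of $\ell+1$ transitions, each of which starts a word, extends it to length $\ell$, and ends it. Hence $P_t=1$ for $t\le\ell+1$, and for larger $t$,
$$
P_t=P_{t-1}+f_t\,P_{t-\ell-1},\qquad f_t=a\,o_{t-\ell-1}\,\theta_{o_{t-\ell:t-1}}\,o_t .
$$
The forecasts $p_t=P_t/P_{t-1}$ satisfy $p_t=1+f_t/\prod_{i=t-\ell}^{t-1}p_i$. By induction, $|p_t-1|\le2a$ and $p_t=1+f_t+O(\ell a^2)$.

Changing one sign changes $f_t$ only when the last $\ell$ observations spell a given word. This event has probability $2^{-\ell}$. Use the chain rule, and bound each conditional divergence by the $\chi^2$ divergence. The total is $O(na^22^{-\ell}+n\ell^2a^4)$, which is at most $1/2$ for small $c_0$ and large $n$. Proposition 4 with $t=\ell+1$ gives $\mathcal R_n^*\ge a/4$.

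*Part 3.* Let $\ell=\lceil\log_2(2n)\rceil$. The state is a register $(y_1,\dots,y_{\ell+1})$ of signs, whose last entry is observed. With probability $1/\Lambda$, redraw the register uniformly. Otherwise drop $y_1$ and append a sign $y'$ with density $1+\frac12y_1\theta_{y_{2:\ell+1}}y'$. The uniform law is stationary, and $q\ge1/\Lambda$.

Any $\ell+1$ consecutive observations are uniform. So are $\ell+2$ consecutive observations if a redraw occurs between them. Thus
$$
P_{\ell+2}=1+a\,o_1\,\theta_{o_{2:\ell+1}}\,o_{\ell+2},\qquad a=\tfrac12(1-1/\Lambda)^{\ell+1}.
$$
Even if the states and redraws are revealed, changing one sign gives divergence at most $n2^{-\ell}\le1/2$. Apply Proposition 4. ∎
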